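\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\an}{\operatorname{an}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}

\title{Identifying Contextual Directed Acyclic Graphs\\ under Hidden Confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a contextual directed acyclic graph (DAG), the edges, mechanisms, and topological ordering all depend on observed features. This paper shows that a changing graph can identify causal effects even when every pair of variables is confounded. We assume that the mechanisms vary continuously with the context, and that the noise terms have an unknown, arbitrarily dependent joint law shared by all contexts. All causal effects are then identified if and only if no variable is permanently an ancestor of another. The result holds for nonlinear mechanisms that are monotone in their noise when the ancestor relations are known, and for generic additive noise models when the graphs are unknown. It needs no instruments, no non-Gaussianity, and no context in which the graph is empty. We also give an exact criterion for each individual effect. For independent noise, we characterize the families of graphs that are identifiable with no genericity assumption. For linear models that have a common ordering on each cell of a grid, a polynomial-time algorithm recovers the weights and the confounding at the usual nonparametric rate.
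\end{abstract}

\section{INTRODUCTION}

Directed acyclic graphs (DAGs) describe how an intervention on one variable propagates to the others. The main obstacle to learning these effects from observational data is hidden confounding, since dependence between two variables can be attributed either to an edge or to an unobserved common cause. The usual remedies are to assume that confounding is absent, to restrict where it acts, or to find instruments.

\citet{Thompson2024} introduced contextual DAGs, in which variables $x\in\R^p$ and contextual features $z\in\R^m$ satisfy
\begin{equation}
\label{eq:linear}
x=W(z)^\top x+\varepsilon .
\end{equation}
The matrix $W(z)$ is acyclic for each $z$, and its topological ordering may change with $z$. Their neural network recovers the true graphs in simulations with independent standard Gaussian noise. However, they give no identifiability theory, and they refrain from a causal interpretation and from assuming away hidden variables. This leaves open what the data determine about a contextual DAG. At first sight a changing ordering only makes matters worse, because it enlarges the model class.

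Our paper shows that a changing graph is a source of identification, strong enough to remove the confounding altogether. Consider two variables with correlated noise, where $x_1$ causes $x_2$ for $z<1/2$ and $x_2$ causes $x_1$ for $z>1/2$. On each side, the cause is the variable whose variance does not change with $z$. At $z=1/2$, continuity and acyclicity force both effects to vanish. The correlation that remains there is pure confounding, and it can be subtracted in every other context.

With more variables there is generally no such context. For instance, take distinct centers $c_1,\ldots,c_p$ and the weights
\begin{equation}
\label{eq:design}
w_{jk}(z)=\xi_{jk}(z)\max\{\|z-c_j\|_2-\|z-c_k\|_2,\,0\},
\end{equation}
where the $\xi_{jk}$ are positive affine functions. This is a dense, continuous version of the simulation design of \citet{Thompson2024}. For $m=1$ and generic centers, no context lacks more than one of the $p(p-1)/2$ possible edges. Let the noise be Gaussian with any positive definite covariance matrix. Our results show that, for almost all $\xi$, the law of $(x,z)$ determines both $W$ and that covariance matrix.

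The reason is a rigidity property. If two models explain the same data and share an ordering in some context, then in that context their noise vectors are related by a triangular map. There is at most one such map for each ordering, so there are finitely many in all. The map varies continuously with the context and must therefore be constant. It is then triangular in many orderings at once, which forces it to act on each coordinate separately.

The contributions are as follows:
\begin{enumerate}
\item We prove this rigidity property for nonlinear contextual DAGs (Theorem~\ref{thm:rigid}).
\item We characterize exactly which causal effects are identified under arbitrarily dependent noise, with the ancestor relations known or unknown (Theorem~\ref{thm:main}, our main result).
\item For independent noise, we give a necessary and sufficient condition on the graphs for identifiability at \emph{all} parameter values (Theorem~\ref{thm:independent}).
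\item We give a polynomial-time algorithm, with an error bound, for confounded linear models (Theorem~\ref{thm:algorithm}).
\end{enumerate}

Throughout, hidden confounding means dependence among the noise terms. The context may change every mechanism, but it may not change the joint law of the noise.

\section{CONFOUNDED CONTEXTUAL DAGS}

Let $\cZ=[0,1]^m$ and $[p]=\{1,\ldots,p\}$. Open sets are taken relative to $\cZ$. Node $j$ is an ancestor of $k\neq j$ if a directed path leads from $j$ to $k$. A set of nodes is \emph{ancestral} if no edge enters it from outside. An ordering is topological exactly when all of its initial segments are ancestral.

\subsection{Model}

The graph of a map $V:\R^p\to\R^p$ has an edge $j\to k$, for $j\neq k$, if $V_k$ depends on its $j$th argument. For an ordering $\pi$, we call $V$ \emph{$\pi$-triangular} if it is continuous, each $V_k$ is an increasing bijection of $\R$ in its $k$th argument, and $\pi$ is a topological ordering of its graph. The $\pi$-triangular maps form a group under composition. If $S$ is ancestral in the graph of such a map, then $V_S$ depends only on the arguments in $S$ and is a homeomorphism of $\R^S$.

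A \emph{model} is a pair $(T,\mu)$. Here $\mu$ is a strictly positive probability density on $\R^p$, the function $T_z(x)$ is continuous in $(x,z)\in\R^p\times\cZ$, and each $T_z$ is triangular for some ordering that may depend on $z$. The data satisfy
\begin{equation*}
T_z(x)=\varepsilon,\qquad \varepsilon\sim\mu\text{ independent of }z .
\end{equation*}
We write $G(z)$ for the graph of $T_z$. Solving the $k$th equation for $x_k$ expresses it as a function of its parents in $G(z)$, the context, and $\varepsilon_k$, increasing in $\varepsilon_k$. The coordinates of $\varepsilon$ need not be independent.

A model is \emph{additive} if
\begin{equation*}
x=f(x,z)+\varepsilon,\qquad\text{that is,}\qquad T_z(x)=x-f(x,z),
\end{equation*}
where $f_k$ does not depend on $x_k$, and $\mu$ is continuous with mean zero. The linear model \eqref{eq:linear} is the case $f(x,z)=W(z)^\top x$.

Two models are \emph{equivalent} if they give the same law of $x$ in every context. When $z$ has a positive density, continuity makes this the same as giving the same law of $(x,z)$. A quantity is \emph{identified} in a class of models if it takes the same value for all members of the class that are equivalent to the true model.

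\subsection{Causal Effects}

Suppose an individual with context $z$ and observed values $x$ has $x_j$ set to $v$. The resulting vector $\tilde x$ is the unique solution of
\begin{equation}
\label{eq:effect}
\tilde x_j=v,\qquad T_{z,l}(\tilde x)=T_{z,l}(x)\quad\text{for all }l\neq j .
\end{equation}
For $k\neq j$, the \emph{effect of $j$ on $k$ at $z$} is the function $(x,v)\mapsto\tilde x_k$. It determines the interventional law of $x_k$. In the linear model it is equivalent to the total effect $[(I-W(z))^{-1}]_{jk}$.

We say that $x_k$ \emph{depends on $\varepsilon_l$ at $z$} if the $k$th coordinate of $T_z^{-1}$ depends on its $l$th argument. This holds for $l=k$, and otherwise it can hold only if $l$ is an ancestor of $k$ in $G(z)$.

\subsection{Responsive Models}

To learn the graphs, we need a way to recognize ancestral sets. Call $S\subseteq[p]$ \emph{stable} on a nonempty open set $O\subseteq\cZ$ if the densities of $x_S$ given $z$, for $z\in O$, are rearrangements of one another. That is, for each $t>0$, the volume of the region where the density exceeds $t$ is the same for all $z\in O$. Stability is a property of the observed law. For a linear Gaussian model with $\Sigma(z)=\operatorname{Cov}(x\mid z)$, it says that $\det\Sigma_S(z)$ is constant on $O$, where $\Sigma_S$ is the principal submatrix on $S$.

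In an additive model, a set that is ancestral throughout $O$ is stable on $O$, since $x_S$ is then a volume-preserving transformation of $\varepsilon_S$. We call an additive model \emph{responsive} if the converse holds: every set that is stable on $O$ is ancestral in $G(z)$ for all $z\in O$. Informally, the edges entering a set leave a trace that varies with the context. Proposition~\ref{prop:generic} shows that this is the typical situation for any pattern of graphs. Appendix~\ref{app:generic} contains the proof.

\begin{proposition}
\label{prop:generic}
\emph{(a)} Fix a linear Gaussian model with weights $w_{jk}(z)$. For Lebesgue almost all $(\theta,\theta')$, the model with the same noise and weights $(\theta_{jk}+\theta'_{jk}z_1)\,w_{jk}(z)$ is responsive.

\emph{(b)} Fix an additive model with mechanisms $f$, noise density $\mu$, and graphs $G(z)$. Let $\mathcal B$ be the Banach space of bounded continuous $g:\R^p\times\cZ\to\R^p$ such that $g_k(\cdot,z)$ depends only on the parents of $k$ in $G(z)$. The model with mechanisms $f+g$ and noise density $\mu$ is responsive for all $g$ in a dense $G_\delta$ subset of $\mathcal B$.
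\end{proposition}

\section{IDENTIFIABILITY UNDER CONFOUNDING}

\subsection{Rigidity}

The noise vectors of two equivalent models are related by the map $T'_z\circ T_z^{-1}$, which could in principle change with the context. Theorem~\ref{thm:rigid} states that it does not. Appendix~\ref{app:rigid} contains the proof.

\begin{theorem}
\label{thm:rigid}
Let $(T,\mu)$ and $(T',\mu')$ be equivalent models. Suppose that either
\begin{enumerate}
\item[(a)] their graphs have a common topological ordering in each context, or
\item[(b)] both models are additive and $(T,\mu)$ is responsive.
\end{enumerate}
Then there is a single triangular map $U$ such that $T'_z=U\circ T_z$ for all $z\in\cZ$. Moreover, the union of $G(z)$ and the graph of $U$ is acyclic for every $z$.
\end{theorem}

In case (b), the second model may have any graphs and need not be responsive.

\subsection{Identified Effects}

An edge $j\to l$ in the graph of $U$ trades confounding between $j$ and $l$ for a causal effect, and it must do so in all contexts simultaneously. Three relations on ordered pairs of distinct nodes record when the trade is possible:
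\begin{align*}
\cR_1&=\{(j,l): j\text{ is an ancestor of }l\text{ in }G(z)\text{ for every }z\},\\
\cR_2&=\{(j,l): j\text{ is an ancestor of }l\text{ in }G(z)\text{ for a dense set of }z\},\\
\cR_3&=\{(j,l): l\text{ is an ancestor of }j\text{ in }G(z)\text{ for no }z\}.
\end{align*}
They satisfy $\cR_1\subseteq\cR_2\subseteq\cR_3$ and correspond to three classes of competing models:
\begin{itemize}
\item $\cM_1$ contains all models whose edges at each $z$ point from an ancestor to a descendant in $G(z)$. Here the ancestor relations are known and the noise need not be additive.
\item $\cM_2$ contains all responsive additive models. Here the graphs are unknown.
\item $\cM_3$ contains all additive models, including the degenerate ones.
\end{itemize}
Theorem~\ref{thm:main} settles identifiability in each class. Appendix~\ref{app:main} contains the proof.

\begin{theorem}
\label{thm:main}
Let $(T,\mu)$ be a model and let $i\in\{1,2,3\}$. If $i\geq2$, assume the model is additive and responsive. The effect of $j$ on $k$ at $z$ is identified in $\cM_i$ if and only if there is no node $l$ such that
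\begin{equation*}
(j,l)\in\cR_i\qquad\text{and}\qquad x_k\text{ depends on }\varepsilon_l\text{ at }z.
\end{equation*}
In particular, all effects are identified if and only if $\cR_i$ is empty. For $i\geq2$, the same condition is necessary and sufficient for the mechanisms $f$, the graphs $G(\cdot)$, and the noise density $\mu$ to be jointly identified.
\end{theorem}

Thus, a responsive model is identified among responsive models exactly when each ancestor relation fails on some open set of contexts. Different relations may fail in different places. It suffices that each node is a sink on some open set, which holds in \eqref{eq:design} because node $k$ is a sink near $c_k\in\cZ$. This remains true if the weights are restricted to any sparse skeleton. The dense design also has $\cR_3=\varnothing$, since every other node is a parent of $k$ at $z=c_k$. Together with Proposition~\ref{prop:generic}(a), this proves the claim made in the introduction.

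The criterion also applies when little of the graph changes. Suppose $j\to k$ at $z$, and every other ancestor of $k$ at $z$ is an ancestor of $j$. A single context in which $k$ is an ancestor of $j$ then identifies the effect of $j$ on $k$ at $z$. At the other extreme, if the graph is the same in all contexts, no effect of an ancestor on a descendant is identified in these classes, however much the weights vary.

\subsection{Role of the Assumptions}

Continuity cannot be dropped. Take the two-variable example from the introduction, with Gaussian noise of unit variances and correlation $\rho\neq0$. Adding $2\rho$ to whichever weight is active, and changing the correlation to $-\rho$, preserves the observed law. The new weights jump at the reversal.

Responsiveness cannot be dropped for $\cM_3$, even if $\cR_3$ is empty. Let $a,b\in\R^2$ satisfy $b=\varepsilon_b$ and $a=R_\vartheta b+\varepsilon_a$, where $R_\vartheta$ is a rotation and $\varepsilon\sim N(0,I)$. An equivalent model has $a=\varepsilon_a'$ and $b=\frac12R_\vartheta^\top a+\varepsilon'_b$, with independent noise of variances $2$ and $\frac12$. At $\vartheta=0$ and $\vartheta=\pi/2$, the graph consists of two disjoint edges. Let $b_i\to a_l$ be one of them, with weight $s=\pm1$, and let $y$ be the head of the other. Add the edge $y\to b_i$ with weight $t$. The second model matches this change through
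\begin{equation*}
a_l=sty+\varepsilon'_{a_l},\qquad b_i=\tfrac t2y+\tfrac s2a_l+\varepsilon'_{b_i}.
\end{equation*}
Now let a scalar context move $\vartheta$ from $0$ to $\pi/2$ and, at each end, switch the two possible extra edges on and off in turn. Every node is an ancestor of every other node somewhere, yet the two continuous models are equivalent and distinct.

\section{IDENTIFIABILITY UNDER INDEPENDENT NOISE}

Without confounding, changes in the ordering can replace both continuity and responsiveness. In this section $\cZ$ is any nonempty set, possibly finite, and we require no continuity in $z$. An \emph{unconfounded} model is an additive model in which the noise terms are independent with finite differential entropies, and $x$ has finite variance in each context.

A family of DAGs $(G(z))_{z\in\cZ}$ is \emph{globally identifying} if every unconfounded model whose graphs are subgraphs of the $G(z)$ is identified among all unconfounded models. Theorem~\ref{thm:independent} characterizes these families. We write $u(S)=\sum_{j\in S}u_j$. Appendix~\ref{app:independent} contains the proof.

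\begin{theorem}
\label{thm:independent}
A family of DAGs is globally identifying if and only if $u=0$ is the only vector in $\R^p$ satisfying
\begin{equation}
\label{eq:cone}
u([p])=0,\qquad u(S)\geq0\ \text{ for every set $S$ that is ancestral in some }G(z).
\end{equation}
If the condition fails, identifiability already fails among linear Gaussian models.
\end{theorem}

The condition holds if every node is a sink in some context, or if every node is a source in some context. It also holds if two contexts admit opposite orderings, because $u$ must then sum to zero on every initial segment. Hence two such contexts identify a linear Gaussian model with unknown, unequal noise variances, for all values of the weights and without faithfulness.

\section{ESTIMATION}

We return to the linear model \eqref{eq:linear} on $\cZ=[0,1]^m$. The noise covariance $\Omega$ is finite, unknown, and not necessarily diagonal. Write $\Phi(z)=(I-W(z))^{-\top}$, so that $\Sigma(z)=\Phi(z)\Omega\Phi(z)^\top$.

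\subsection{Loss Function}

The least squares loss of \citet{Thompson2024} is the trace of the residual covariance matrix. It absorbs correlated noise into the edge weights. Proposition~\ref{prop:loss} states that replacing the trace by the log determinant removes this bias when $\cR_3$ is empty. Appendix~\ref{app:loss} contains the proof.

\begin{proposition}
\label{prop:loss}
Let $(x_i,z_i)_{i=1}^n$ be independent draws from a responsive linear Gaussian model with $\cR_3=\varnothing$, where $z$ has a positive density. Let $\mathcal F$ be a class of continuous DAG-valued functions that contains $W$ and is compact in the supremum norm. Then any minimizer over $V\in\mathcal F$ of
\begin{equation*}
\log\det\Big(\frac1n\sum_{i=1}^n\big(x_i-V(z_i)^\top x_i\big)\big(x_i-V(z_i)^\top x_i\big)^\top\Big)
\end{equation*}
converges to $W$ uniformly on $\cZ$, almost surely.
\end{proposition}

\subsection{Algorithm}

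The problem in Proposition~\ref{prop:loss} is non-convex. We next give a direct method, which needs ancestor relations only to disappear somewhere and not to reverse. Divide $\cZ$ into a grid of $N$ closed cubes. Each cube $Q$ has a center $z_Q$ and a finite set of test points. Let $G(Q)$ be the union of the graphs $G(z)$ over $z\in Q$, and let $\an_Q(k)$ be the set of ancestors of $k$ in $G(Q)$. We assume:
\begin{enumerate}
\item[(A1)] The eigenvalues of $\Omega$ and of each $\Sigma(z)$ lie in $[1/M,M]$.
\item[(A2)] Each $G(Q)$ is acyclic.
\item[(A3)] If $S$ is not ancestral in $G(Q)$, then $\log\det\Sigma_S(z)$ varies by at least $\gamma>0$ over the test points of $Q$.
\item[(A4)] For all $j\neq k$, some cube has $j\notin\an_Q(k)$.
\end{enumerate}
Condition (A2) holds on fine grids whenever every context has a neighborhood with a common ordering. An edge must then stay switched off for a while before it reverses. For a responsive Gaussian model, (A3) holds for some $\gamma>0$ once the test points are dense enough. Condition (A4) holds on fine grids whenever $\cR_2=\varnothing$.

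\medskip
\noindent\textbf{Algorithm 1.} The input is $\gamma$ and a symmetric estimate $\hat\Sigma(\cdot)$.
\begin{enumerate}
\item \emph{Orderings.} In each cube $Q$, accept a set $S$ if $\log\det\hat\Sigma_S$ varies by less than $\gamma/2$ over the test points. The empty set is accepted. Starting from $[p]$, delete one node at a time so that the remaining set is accepted. Let $\pi_Q$ be the reverse of the order of deletion. For each $k$, repeat the process without ever deleting $k$, and let $\widehat\an_Q(k)$ be the other nodes that remain when it stops.
\item \emph{Gluing.} Let $\hat C_Q(z)$ be the lower Cholesky factor of $\hat\Sigma(z)$ in the ordering $\pi_Q$, with rows and columns indexed by nodes. Take a spanning tree of adjacent cubes with root $Q_0$, and set $\hat O_{Q_0}=I$. For each child $Q'$ of $Q$, choose $z\in Q\cap Q'$ and set
\begin{equation*}
\hat O_{Q'}=\hat C_{Q'}(z)^{-1}\hat C_Q(z)\hat O_Q.
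\end{equation*}
Define $\hat F(z)=\hat C_Q(z)\hat O_Q$, where $Q$ is any fixed cube containing $z$.
\item \emph{Noise.} Let $\hat\Pi_{Qk}$ be the orthogonal projector onto the complement of the span of the rows $\hat F_j(z_Q)$, $j\in\widehat\an_Q(k)$. Form the matrix $\hat L$ with rows
\begin{equation*}
\hat\ell_k=\underset{v\in\R^p}{\arg\min}\ \sum_Q\big\|\hat\Pi_{Qk}\big(v-\hat F_k(z_Q)\big)\big\|_2^2 .
\end{equation*}
\item \emph{Output.} Return $\hat\Omega=\hat L\hat L^\top$ and $\hat W(z)=(I-\hat L\hat F(z)^{-1})^\top$, with entry $(j,k)$ set to zero unless $j\in\widehat\an_Q(k)$ for the cube $Q$ chosen for $z$.
\end{enumerate}

The number of arithmetic operations is polynomial in $p$, $N$, and the number of test points. Theorem~\ref{thm:algorithm} bounds the error. Appendix~\ref{app:algorithm} contains the proof.

\begin{theorem}
\label{thm:algorithm}
Assume (A1)--(A4). There are constants $c,C>0$ depending only on $M$ such that, if
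\begin{equation*}
\delta:=\sup_z\|\hat\Sigma(z)-\Sigma(z)\|_F\leq c\,p^{-1/2}\min(\gamma,N^{-2}),
\end{equation*}
then $\hat W(z)$ is acyclic for every $z$ and
\begin{equation*}
\|\hat\Omega-\Omega\|_F+\sup_z\|\hat W(z)-W(z)\|_F\leq C\sqrt p\,N^2\delta .
\end{equation*}
\end{theorem}

Estimating $\Sigma(z)=\E[xx^\top\mid z]$ is an ordinary regression problem. Fix a model satisfying (A1)--(A4) in which $W$ is H\"older smooth of order $\alpha$, the noise has finite moments of all orders, and the density of $z$ is bounded away from zero and infinity. Spline regression then gives $\delta=O_P((\log n/n)^{\alpha/(2\alpha+m)})$ \citep{Chen2015}, and $\hat W$ inherits this rate. It is the optimal uniform rate for a single $\alpha$-smooth regression function \citep{Stone1982}. Since Theorem~\ref{thm:algorithm} is deterministic, a small variation of $\Omega$ with $z$ can also be absorbed into $\delta$.

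\section{RELATED WORK}

The closest identifiability results are those of \citet{Zhou2022}; see also \citet[\S8.3]{Ni2026}. They let the coefficients of a linear model vary with a covariate while the noise covariance stays constant, and they identify causal directions, in some cases with correlated noise. Our use of stable sets extends their idea of orienting edges by invariant residual variances, which also appears in \citet{Wang2018}. Their graph is shared by all contexts, as is the ordering in \citet{Ni2019}. Theorem~\ref{thm:main} concerns what changes in the graph add, namely the effects themselves and the law of the confounded noise. Methods that fit DAGs without a shared ordering include \citet{Lengerich2021}, \citet{Thompson2024}, and \citet{Back2026}.

Other work uses heterogeneity against confounding in the opposite way, by holding the effects fixed and letting the noise vary \citep{Rigobon2003,Lewbel2012,Zou2026}. \citet{DHaultfoeuille2015} and \citet{Torgovitsky2015} identify monotone nonseparable models using an instrument that is excluded from the outcome equation, and \citet{NasrEsfahany2023} develop related counterfactual results. Our context may enter every equation. \citet{Tikka2019} identify effects from known context-specific independencies, without monotonicity. The two-variable case of our argument is close to the use of a negative control population, in which the treatment is known to have no effect \citep{Piccininni2024}. In our setting such a population need not be known and, beyond two variables, need not exist.

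The uniqueness of increasing triangular maps between two densities is classical \citep[see][]{Bogachev2005}. \citet{Xi2023} and \citet{Javaloy2023} use it to identify generative and causal models with one ordering and independent noise. Our step is to apply it across orderings, where continuity takes the place of independence. An algebraic relative of the linear case is the result of \citet{Kenyon2014} that a generic matrix is determined by the principal and almost-principal minors attached to a rhombus tiling.

For a single unconfounded linear model, the DAG is identified if the noise variances are equal \citep{Peters2014} or known up to a common factor \citep{Loh2014}. Entropy inequalities along the true ordering are a known tool in that setting \citep[e.g.,][]{Chang2025}. Theorem~\ref{thm:independent} determines when the graphs themselves supply the missing variances.

\section{SUMMARY}

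A contextual DAG with continuous mechanisms and a shared noise law can be interpreted causally without assuming that confounders are absent. When the ancestor relations are known, or the models are additive and responsive, the only obstruction is a permanent ancestor relation. In the linear case the identification is stable and can be carried out in polynomial time under (A1)--(A4). We have not proved convergence rates for nonlinear mechanisms or for edges that reverse instantaneously, as in \eqref{eq:design}. For the latter, Proposition~\ref{prop:loss} gives consistency only.

\begin{thebibliography}{99}
\small
\bibitem[Back and Choi(2026)]{Back2026} Back, K. and Choi, J. (2026). Bayesian learning of spatially heterogeneous causal structure in spatial transcriptomics. arXiv:2611.33094.
\bibitem[Bogachev et~al.(2005)]{Bogachev2005} Bogachev, V. I., Kolesnikov, A. V., and Medvedev, K. V. (2005). Triangular transformations of measures. \emph{Sbornik: Mathematics} 196, 309--335.
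\bibitem[Chang and Kim(2025)]{Chang2025} Chang, H. and Kim, J. (2025). Identifiability of the minimum-trace directed acyclic graph and hill climbing algorithms without strict local optima under weakly increasing error variances. arXiv:2508.05706.
\bibitem[Chen and Christensen(2015)]{Chen2015} Chen, X. and Christensen, T. M. (2015). Optimal uniform convergence rates and asymptotic normality for series estimators under weak dependence and weak conditions. \emph{Journal of Econometrics} 188, 447--465.
\bibitem[D'Haultf{\oe}uille and F\'evrier(2015)]{DHaultfoeuille2015} D'Haultf{\oe}uille, X. and F\'evrier, P. (2015). Identification of nonseparable triangular models with discrete instruments. \emph{Econometrica} 83, 1199--1210.
\bibitem[Gale(1957)]{Gale1957} Gale, D. (1957). A theorem on flows in networks. \emph{Pacific Journal of Mathematics} 7, 1073--1082.
\bibitem[Javaloy et~al.(2023)]{Javaloy2023} Javaloy, A., S\'anchez-Mart\'in, P., and Valera, I. (2023). Causal normalizing flows: From theory to practice. \emph{NeurIPS}.
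\bibitem[Kenyon and Pemantle(2014)]{Kenyon2014} Kenyon, R. and Pemantle, R. (2014). Principal minors and rhombus tilings. \emph{Journal of Physics A} 47, 474010.
\bibitem[Lengerich et~al.(2021)]{Lengerich2021} Lengerich, B., Ellington, C., Aragam, B., Xing, E. P., and Kellis, M. (2021). NOTMAD: Estimating Bayesian networks with sample-specific structures and parameters. arXiv:2111.01104.
\bibitem[Lewbel(2012)]{Lewbel2012} Lewbel, A. (2012). Using heteroscedasticity to identify and estimate mismeasured and endogenous regressor models. \emph{Journal of Business \& Economic Statistics} 30, 67--80.
\bibitem[Loh and B\"uhlmann(2014)]{Loh2014} Loh, P.-L. and B\"uhlmann, P. (2014). High-dimensional learning of linear causal networks via inverse covariance estimation. \emph{Journal of Machine Learning Research} 15, 3065--3105.
\bibitem[Nasr-Esfahany et~al.(2023)]{NasrEsfahany2023} Nasr-Esfahany, A., Alizadeh, M., and Shah, D. (2023). Counterfactual identifiability of bijective causal models. \emph{ICML}.
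\bibitem[Ni(2026)]{Ni2026} Ni, Y. (2026). Causal discovery beyond conditional independence: Identifiability, algorithms, and statistical inference for directed acyclic and cyclic graphs. arXiv:2610.23543.
\bibitem[Ni et~al.(2019)]{Ni2019} Ni, Y., Stingo, F. C., and Baladandayuthapani, V. (2019). Bayesian graphical regression. \emph{Journal of the American Statistical Association} 114, 184--197.
\bibitem[Peters and B\"uhlmann(2014)]{Peters2014} Peters, J. and B\"uhlmann, P. (2014). Identifiability of Gaussian structural equation models with equal error variances. \emph{Biometrika} 101, 219--228.
\bibitem[Piccininni and Stensrud(2024)]{Piccininni2024} Piccininni, M. and Stensrud, M. J. (2024). Using negative control populations to assess unmeasured confounding and direct effects. \emph{Epidemiology} 35.
\bibitem[Rigobon(2003)]{Rigobon2003} Rigobon, R. (2003). Identification through heteroskedasticity. \emph{Review of Economics and Statistics} 85, 777--792.
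\bibitem[Stone(1982)]{Stone1982} Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Annals of Statistics} 10, 1040--1053.
\bibitem[Thompson et~al.(2024)]{Thompson2024} Thompson, R., Bonilla, E. V., and Kohn, R. (2024). Contextual directed acyclic graphs. \emph{AISTATS}, 2872--2880.
\bibitem[Tikka et~al.(2019)]{Tikka2019} Tikka, S., Hyttinen, A., and Karvanen, J. (2019). Identifying causal effects via context-specific independence relations. \emph{NeurIPS}.
\bibitem[Torgovitsky(2015)]{Torgovitsky2015} Torgovitsky, A. (2015). Identification of nonseparable models using instruments with small support. \emph{Econometrica} 83, 1185--1197.
\bibitem[Wang et~al.(2018)]{Wang2018} Wang, Y., Squires, C., Belyaeva, A., and Uhler, C. (2018). Direct estimation of differences in causal graphs. \emph{NeurIPS}.
\bibitem[Xi and Bloem-Reddy(2023)]{Xi2023} Xi, Q. and Bloem-Reddy, B. (2023). Indeterminacy in generative models: Characterization and strong identifiability. \emph{AISTATS}.
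\bibitem[Zhou et~al.(2022)]{Zhou2022} Zhou, F., He, K., and Ni, Y. (2022). Causal discovery with heterogeneous observational data. \emph{UAI}.
\bibitem[Zou et~al.(2026)]{Zou2026} Zou, J., Li, W., and Lin, W. (2026). Using heteroscedasticity for causal discovery under hidden confounding. arXiv:2610.21219.
\end{thebibliography}

\appendix

\section{PROOF OF PROPOSITION~\ref{prop:generic}}
\label{app:generic}

\subsection{Preliminary Lemma}

The following facts are used here and in the later proofs.

\begin{lemma}
\label{lem:basic}
In any model:
\begin{enumerate}
\item[(i)] The set of contexts at which a given edge, or a given ancestor relation, is present is open. The set at which a given ordering is topological is closed.
\item[(ii)] Every nonempty open set contains a nonempty open set on which $G(z)$ is constant.
\item[(iii)] $T_z^{-1}(e)$ is continuous in $(e,z)$.
\end{enumerate}
\end{lemma}

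\begin{proof}
An edge $j\to k$ is witnessed by two points that differ only in coordinate $j$ and give different values of $T_{z,k}$. The same points witness the edge at nearby contexts, which gives (i). For (ii), choose a context in the open set with the largest number of edges and apply (i).

For (iii), let $g_k(x,z,e_k)$ be the value of $x_k$ that solves $T_{z,k}(x)=e_k$, with the other coordinates fixed. Strict monotonicity makes $g_k$ continuous. It depends on $x$ only through the parents of $k$ in $G(z)$. Hence $p$ iterations of $x\leftarrow(g_k(x,z,e_k))_{k\in[p]}$ from $x=0$ give $T_z^{-1}(e)$, whatever the ordering at $z$.
\end{proof}

\subsection{Proof of Main Result}

\begin{proof}
Fix a countable base of nonempty open subsets of $\cZ$. Call $(S,B)$ a \emph{test pair} if $B$ is in the base and some fixed edge of the original model enters $S$ throughout $B$. The graphs of a perturbed model are subgraphs of the original graphs. So if $S$ is not ancestral for the perturbed model at some point of an open set $O$, Lemma~\ref{lem:basic}(i) gives a test pair $(S,B)$ with $B\subseteq O$. The perturbed model is therefore responsive provided that $S$ is not stable on $B$ for any test pair. There are countably many test pairs. Fix one, along with $z,z'\in B$ whose first coordinates differ.

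\medskip\noindent\textbf{Linear Gaussian case.}
The multipliers $\theta+\theta'z_1$ and $\theta+\theta'z_1'$ form a system of linear coordinates for $(\theta,\theta')$. The determinant $\det\Sigma_S(z)$ is a polynomial in the first group of coordinates, and $\det\Sigma_S(z')$ is a polynomial in the second.

The first polynomial is not constant. To see this, set all its multipliers to zero except that of one edge $j\to k$ entering $S$, and let $t$ be the resulting weight. The determinant becomes $\det\operatorname{Cov}(\varepsilon_{S\setminus k},\varepsilon_k+t\varepsilon_j)$. This is a quadratic in $t$ with leading coefficient $\det\operatorname{Cov}(\varepsilon_{S\setminus k},\varepsilon_j)>0$. Hence $\det\Sigma_S(z)\neq\det\Sigma_S(z')$ outside a null set. Taking the union of these null sets proves (a).

\medskip\noindent\textbf{General case.}
For a density $q$, define $J(q)=\int(1-e^{-q})$. This functional is invariant under rearrangement and is $1$-Lipschitz in $L^1$. Let $J_z(g)$ be its value at the density of $x_S$ given $z$ under the mechanisms $f+g$. The density of $x$ is $\mu(x-f(x,z)-g(x,z))$, which is continuous in $g$ with values in $L^1$ by Scheff\'e's lemma. Thus $\{g:J_z(g)\neq J_{z'}(g)\}$ is open. By Baire's theorem, it remains to show that this set is dense. For this it suffices to change $J_z(g)$, but not $J_{z'}(g)$, by an arbitrarily small perturbation of any given $g$.

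Fix a topological ordering of $G(z)$. Let $k$ be the last node of $S$ that has a parent $j\notin S$. Form $y$ from $x_S$ by replacing each coordinate after $k$ with its noise term. Those nodes have all their parents in $S$, so $x_S\mapsto y$ is a volume-preserving bijection. Let $q(y,t)$ be the density of $(y,x_j)$ and $q_0$ the density of $y$. Then $J_z(g)=J(q_0)$.

Choose a continuous $\chi:\cZ\to[0,1]$ with $\chi(z)=1$ and $\chi(z')=0$ that vanishes wherever the edge $j\to k$ is absent from $G(\cdot)$. Add $\eta\chi\sin(\omega x_j)$ to $g_k$, where $\eta>0$. This perturbation lies in $\mathcal B$ and has norm $\eta$. At the context $z$, it adds $\eta\sin(\omega x_j)$ to $y_k$ and leaves $x_j$ and the other coordinates of $y$ unchanged. With $\mathbf 1_k$ the $k$th unit vector, the new density of $y$ is
\begin{equation*}
q_\omega(y)=\int q\big(y-\eta\sin(\omega t)\mathbf 1_k,\,t\big)\,dt .
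\end{equation*}
As $\omega\to\infty$, it converges in $L^1$ to
\begin{equation*}
q_\infty(y)=\frac1{2\pi}\int_0^{2\pi}q_0\big(y-\eta\sin(s)\mathbf 1_k\big)\,ds .
\end{equation*}
For continuous $q$ with compact support, this follows by splitting the integral over $t$ into periods and using uniform continuity. The general case follows by approximation, since $q\mapsto q_\omega$ and $q\mapsto q_\infty$ are $L^1$ contractions.

The function $1-e^{-t}$ is strictly concave, and a probability density cannot equal a nonzero translate of itself. Jensen's inequality therefore gives $J(q_\infty)>J(q_0)$. So $J(q_\omega)>J(q_0)$ for large $\omega$, which proves (b).
\end{proof}

\section{PROOF OF THEOREM~\ref{thm:rigid}}
\label{app:rigid}

\subsection{Preliminary Lemma}

We include the short proof of the classical uniqueness property of triangular maps.

\begin{lemma}
\label{lem:unique}
Let $\varepsilon$ have a strictly positive density. If $V$ is $\pi$-triangular and $V(\varepsilon)$ has the same law as $\varepsilon$, then $V$ is the identity.
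\end{lemma}

\begin{proof}
Label the nodes so that $\pi=(1,\ldots,p)$, and suppose that $V_l(e)=e_l$ for all $l<k$. Then $(\varepsilon_{<k},V_k(\varepsilon))$ and $(\varepsilon_{<k},\varepsilon_k)$ have the same law. So for almost every $e_{<k}$, the increasing bijection $t\mapsto V_k(e_{<k},t)$ preserves the conditional law of $\varepsilon_k$. If $\Gamma$ is the distribution function of that law, then $\Gamma(V_k(e_{<k},t))=\Gamma(t)$ for all $t$. Since $\Gamma$ is strictly increasing, $V_k(e_{<k},t)=t$. Continuity extends this to all $e_{<k}$, and induction on $k$ completes the proof.
\end{proof}

\subsection{Proof of Main Result}

\begin{proof}
Let $Z_\pi$ and $Z'_\pi$ be the sets of contexts at which $\pi$ is topological for the first and second model, respectively. They are closed by Lemma~\ref{lem:basic}(i).

We first show that (b) implies (a). The finitely many closed sets $Z'_\pi$ cover $\cZ$, so the union of their interiors is dense. Suppose that $Z'_\pi$ has nonempty interior $O$. Each initial segment of $\pi$ is ancestral for the second model throughout $O$, and is therefore stable on $O$. Since the first model has the same observed law and is responsive, these segments are also ancestral in $G(z)$ for all $z\in O$. Hence $O\subseteq Z_\pi$. The closed set $\bigcup_\pi(Z_\pi\cap Z'_\pi)$ is thus dense, and so it equals $\cZ$. This is (a).

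Now assume (a), and set $U_z=T'_z\circ T_z^{-1}$. By equivalence, $U_z$ maps the law $\mu$ to the law $\mu'$. If $z$ and $w$ both lie in $Z_\pi\cap Z'_\pi$, then $U_w^{-1}\circ U_z$ is $\pi$-triangular and preserves $\mu$. Lemma~\ref{lem:unique} gives $U_z=U_w$. Hence the family $(U_z)_{z\in\cZ}$ contains at most $p!$ distinct maps.

For each $e\in\R^p$, the function $z\mapsto U_z(e)$ is continuous by Lemma~\ref{lem:basic}(iii) and has finite range. Since $\cZ$ is connected, it is constant. Therefore $U_z=U$ for all $z$. Finally, at each $z$ the map $U$ is triangular for an ordering that is also topological for $G(z)$. The union of their graphs is thus acyclic.
\end{proof}

\section{PROOF OF THEOREM~\ref{thm:main}}
\label{app:main}

\subsection{Preliminary Lemmas}

Ancestor relations hold on open sets by Lemma~\ref{lem:basic}(i). It follows that $\cR_2\subseteq\cR_3$. It also follows that $\cR_2$ is transitive, since two dense open sets have dense intersection. The first lemma restricts the equivalent models, and the second constructs some.

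\begin{lemma}
\label{lem:restrict}
Under the assumptions of Theorem~\ref{thm:main}, let $(T',\mu')\in\cM_i$ be equivalent to $(T,\mu)$. Then $T'_z=U\circ T_z$ as in Theorem~\ref{thm:rigid}, and $(j,l)\in\cR_i$ whenever $j$ is an ancestor of $l$ in the graph of $U$.
\end{lemma}

\begin{proof}
Theorem~\ref{thm:rigid} applies through condition (a) if $i=1$, and through condition (b) otherwise. For $i=3$, the claim follows because the union of $G(z)$ and the graph of $U$ is acyclic for all $z$.

For $i\in\{1,2\}$, the relation $\cR_i$ is transitive. It therefore suffices to show that $U_l$ does not depend on its $j$th argument when $j\neq l$ and $(j,l)\notin\cR_i$. We will find a context $z$ and a set $S$ that is ancestral for both models at $z$, with $l\in S$ and $j\notin S$. Then $U_S=(T'_z\circ T_z^{-1})_S$ depends only on the arguments in $S$, as required.

If $i=1$, choose $z$ at which $j$ is not an ancestor of $l$, and let $S$ consist of $l$ and its ancestors in $G(z)$. By the definition of $\cM_1$, this set is also ancestral for the second model.

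If $i=2$, there is a nonempty open set on which $j$ is not an ancestor of $l$. By Lemma~\ref{lem:basic}(ii), we can shrink it so that $G(z)$ is constant on it. Define $S$ in the same way. It is ancestral throughout this open set, and hence stable there. Since the second model is responsive, $S$ is ancestral for it as well.
\end{proof}

\begin{lemma}
\label{lem:construct}
Under the assumptions of Theorem~\ref{thm:main}, let $(j,l)\in\cR_i$ and define $U(e)=e-e_j\mathbf 1_l$. Let $T'_z=U\circ T_z$ and $\mu'=\mu\circ U^{-1}$. Then $(T',\mu')$ belongs to $\cM_i$ and is equivalent to $(T,\mu)$.
\end{lemma}

\begin{proof}
Since $(j,l)\in\cR_3$, each $G(z)$ has a topological ordering in which $j$ precedes $l$. Both $U$ and $T_z$ are triangular for this ordering, and so is $T'_z$. The map $U$ is linear with determinant one, so $\mu'$ is the density of $U(\varepsilon)$. Hence $(T',\mu')$ is an equivalent model. Its only changed equation is $T'_{z,l}=T_{z,l}-T_{z,j}$.

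If $i=1$, any new parent of $l$ is $j$ or a parent of $j$, and so is an ancestor of $l$ in $G(z)$. If $i\geq2$, the new model is additive, because $T_{z,j}$ does not depend on $x_l$ and $\mu'$ is continuous with mean zero.

It remains to check responsiveness for $i=2$. Let $S$ be stable on $O$, so that $S$ is ancestral in $G(z)$ for all $z\in O$. If $l\in S$, then $j\in S$, because $j$ is an ancestor of $l$ at some point of $O$. Hence $T'_{z,S}$ depends only on $x_S$ for all $z\in O$.
\end{proof}

\subsection{Proof of Main Result}

\begin{proof}
Let $(T',\mu')\in\cM_i$ be an equivalent model, with $T'_z=U\circ T_z$. Fix $z$, $x$, and $v$. Let $\tilde x$ and $\tilde x'$ solve \eqref{eq:effect} under the two models. We express all three vectors in the noise coordinates of the first model:
\begin{equation*}
e=T_z(x),\qquad\tilde e=T_z(\tilde x),\qquad\tilde e'=T_z(\tilde x').
\end{equation*}
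For all $l\neq j$, we have $\tilde e_l=e_l$ and $U_l(\tilde e')=U_l(e)$.

Let $D$ be the set of descendants of $j$ in the graph of $U$. The complement of $D\cup\{j\}$ is ancestral in that graph, so $\tilde e'$ and $e$ agree on it. This complement contains all ancestors of $j$ in $G(z)$, since the union of the two graphs is acyclic. Hence $x$, $\tilde x$, and $\tilde x'$ agree on these ancestors. As $\tilde x_j=\tilde x'_j=v$, we also get $\tilde e'_j=\tilde e_j$. In conclusion, $\tilde e'$ and $\tilde e$ can differ only on $D$.

\medskip\noindent\textbf{Sufficiency.}
By Lemma~\ref{lem:restrict}, every $l\in D$ has $(j,l)\in\cR_i$. If $x_k$ depends on no such $\varepsilon_l$ at $z$, then $\tilde x'_k=[T_z^{-1}(\tilde e')]_k=[T_z^{-1}(\tilde e)]_k=\tilde x_k$. The effect is identified.

\medskip\noindent\textbf{Necessity.}
Suppose $(j,l)\in\cR_i$ and $x_k$ depends on $\varepsilon_l$ at $z$. Take the model from Lemma~\ref{lem:construct}, for which $D=\{l\}$. The equation $U_l(\tilde e')=U_l(e)$ gives
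\begin{equation*}
\tilde e'=\tilde e+(\tilde e_j-e_j)\mathbf 1_l .
\end{equation*}
As $(x,v)$ varies, the pair $(\tilde e,e_j)$ takes every value in $\R^p\times\R$. So $(\tilde e,\tilde e')$ ranges over all pairs of points that differ only in coordinate $l$. For some such pair, $\tilde x'_k\neq\tilde x_k$. The effect is not identified.

\medskip
Taking $k=l$ shows that all effects are identified exactly when $\cR_i=\varnothing$. Finally, let $i\geq2$. If $\cR_i=\varnothing$, then the graph of $U$ has no edges by Lemma~\ref{lem:restrict}. In an ordering common to both models at some $z$, additivity shows that $U_k(e)-e_k$ depends only on the coordinates before $k$. It also depends only on $e_k$, so it is constant. Both noise vectors have mean zero, so $U$ is the identity and the two models coincide. If $\cR_i\neq\varnothing$, Lemma~\ref{lem:construct} gives a different equivalent model.
\end{proof}

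\section{PROOF OF THEOREM~\ref{thm:independent}}
\label{app:independent}

\subsection{Preliminary Lemma}

Let $H_z(S)$ be the differential entropy of $x_S$ in context $z$, and let $h_j$ be that of $\varepsilon_j$.

\begin{lemma}
\label{lem:entropy}
In an unconfounded model, $H_z(S)\geq h(S)$, with equality if and only if $S$ is ancestral in the model's graph at $z$.
\end{lemma}

\begin{proof}
Since $T_z$ preserves volume, $H_z([p])=h([p])$ is finite. Finite variance bounds each $H_z(S)$ above, and subadditivity then bounds it below. Label the nodes in a topological ordering. The entropy of $x_k$ given $x_{<k}$ is $h_k$, so the chain rule gives
\begin{equation*}
H_z(S)-h(S)=\sum_{k\in S}I\big(x_k;x_{<k}\mid x_{S\cap[k-1]}\big)\geq0,
\end{equation*}
where $I$ is conditional mutual information in context $z$. Every term vanishes if $S$ is ancestral. Conversely, if the $k$th term vanishes, then $f_k(x,z)=\E[x_k\mid x_{<k},z]$ is almost surely a function of $x_{S\cap[k-1]}$. Continuity of $f_k$ in $x$ and positivity of the density imply that $k$ has no parent outside $S$.
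\end{proof}

\subsection{Proof of Main Result}

\begin{proof}
\textbf{Sufficiency.}
Take an unconfounded model whose graphs are subgraphs of the $G(z)$, and an equivalent unconfounded model with noise entropies $h'$. A set $S$ that is ancestral in $G(z)$ is ancestral for the first model. Lemma~\ref{lem:entropy} gives
\begin{equation*}
h(S)=H_z(S)\geq h'(S),
\end{equation*}
with equality for $S=[p]$. Thus $u=h-h'$ satisfies \eqref{eq:cone}, and so $h=h'$. By the equality case of Lemma~\ref{lem:entropy}, the two models have the same ancestral sets in each context, and therefore the same topological orderings. In any such ordering, both $f_k$ and $f_k'$ are continuous versions of $\E[x_k\mid x_{<k},z]$. Hence $f=f'$, and the noise laws agree too.

\medskip\noindent\textbf{Necessity.}
Let $u\neq0$ satisfy \eqref{eq:cone}, and fix $z$. We use the feasibility theorem for flows without capacities \citep{Gale1957}. It states that a directed graph carries a nonnegative flow with net outflow $u_j$ at each node $j$ if and only if $u([p])=0$ and $u(S)\geq0$ for every set $S$ that no edge enters. So $G(z)$ carries such a flow $\varphi$. Choose one with minimal support $\mathcal E$. Then $\mathcal E$ has no undirected cycle, since otherwise we could push flow around the cycle until an edge empties. Thus $\mathcal E$ is a forest, and $\varphi$ is positive on it.

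Give each edge $e\in\mathcal E$ the weight $\sqrt{t_e}$, give all other edges weight zero, and let $\varepsilon\sim N(0,I)$. Label the nodes in a topological ordering of $G(z)$. The log residual variances in the \emph{reverse} ordering are
\begin{equation*}
\psi_j(t)=\log\operatorname{Var}(x_j\mid x_{>j})=\log\det\Sigma_{\{j,\ldots,p\}}-\log\det\Sigma_{\{j+1,\ldots,p\}} .
\end{equation*}
Principal minors of $\Sigma$ are polynomials in the weights. They are even in each weight, because in a forest the sign of one weight can be changed by negating all variables on one side of that edge. They are therefore polynomials in $t$, and $\psi$ extends analytically to a neighborhood of $0$ in $\R^{\mathcal E}$, with $\psi(0)=0$.

Distinct components of the forest are independent, and the covariance matrix of each has determinant one. So $\psi$ takes values in the space $\mathcal V$ of vectors that sum to zero on each component. If only the edge $e=(j,k)$ has a nonzero weight, then $\psi(t)=\log(1+t_e)(\mathbf 1_k-\mathbf 1_j)$. The derivative $D\psi(0)$ is thus the incidence matrix of the forest. It is an isomorphism from $\R^{\mathcal E}$ onto $\mathcal V$, and it sends $\varphi$ to $-u$.

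By the inverse function theorem, for all small $s>0$ there is $t=s\varphi+O(s^2)$ with $\psi(t)=-su$. Its entries are positive. The resulting Gaussian law has two representations: one on $\mathcal E$ with unit noise variances, and one in the reverse ordering with independent noise of variances $e^{-su_j}$. There are only finitely many distinct graphs $G(z)$, so one value of $s$ serves all contexts. We obtain two equivalent unconfounded linear Gaussian models, which differ because $u\neq0$.
\end{proof}

\section{PROOF OF PROPOSITION~\ref{prop:loss}}
\label{app:loss}

\begin{proof}
For $V\in\mathcal F$, the conditional covariance matrix of the residual is
\begin{equation*}
\Omega_V(z)=(I-V(z))^\top\Sigma(z)(I-V(z)).
\end{equation*}
Acyclicity gives $\det\Omega_V(z)=\det\Sigma(z)=\det\Omega$. By strict concavity of the log determinant,
\begin{equation*}
\log\det\E[\Omega_V(z)]\geq\log\det\Omega,
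\end{equation*}
with equality if and only if $\Omega_V(z)$ is almost surely constant. In that case it is constant on $\cZ$ by continuity. Then $V$, with noise $N(0,\Omega_V)$, defines an equivalent additive model, and Theorem~\ref{thm:main} with $i=3$ gives $V=W$. Thus $W$ is the unique minimizer of the population loss.

The sample residual covariance matrix is Lipschitz in $V\in\mathcal F$, with constant proportional to $n^{-1}\sum_i\|x_i\|_2^2$. The strong law on finite nets of $\mathcal F$ therefore shows that it converges to $\E[\Omega_V(z)]$ uniformly over $\mathcal F$, almost surely. These limits form a compact set of positive definite matrices, so the log determinants also converge uniformly. The population loss is continuous on the compact class $\mathcal F$ and has the unique minimizer $W$. Hence the sample minimizers converge to $W$.
\end{proof}

\section{PROOF OF THEOREM~\ref{thm:algorithm}}
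\label{app:algorithm}

\begin{proof}
Below, $C$ denotes constants that depend only on $M$, and rows of matrices are treated as column vectors. For small $c$, every matrix on the segment between $\Sigma(z)$ and $\hat\Sigma(z)$ has eigenvalues in $[1/(2M),2M]$. We follow the four steps of the algorithm.

\medskip\noindent\textbf{Orderings.}
The gradient of $\log\det$ is the inverse matrix, so
\begin{equation*}
|\log\det\hat\Sigma_S(z)-\log\det\Sigma_S(z)|\leq2M\sqrt p\,\delta<\gamma/4 .
\end{equation*}
If $S$ is ancestral in $G(Q)$, then $\det\Sigma_S(z)=\det\Omega_S$ throughout $Q$. With (A3), this shows that the accepted sets are exactly the ancestral sets of $G(Q)$. Deleting a node from an ancestral set leaves an ancestral set exactly when the node has no child in the set. By (A2), the first deletion process reaches the empty set, and $\pi_Q$ is topological for $G(Q)$.

An ancestral set containing $k$ contains $\an_Q(k)$. If it has any further node besides $k$, the last such node in $\pi_Q$ can be deleted. Therefore $\widehat\an_Q(k)=\an_Q(k)$.

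\medskip\noindent\textbf{Gluing.}
Let $L_Q$ and $C_Q(z)$ be the lower Cholesky factors of $\Omega$ and $\Sigma(z)$ in the ordering $\pi_Q$, and put $L=L_{Q_0}$. For $z\in Q$, the matrix $\Phi(z)$ is lower triangular in $\pi_Q$ with unit diagonal. Uniqueness of the Cholesky factor gives $C_Q(z)=\Phi(z)L_Q$. Hence
\begin{equation*}
C_{Q'}(z)^{-1}C_Q(z)=L_{Q'}^{-1}L_Q\qquad\text{for }z\in Q\cap Q'.
\end{equation*}
With exact input, step 2 thus returns $O_Q=L_Q^{-1}L$ and $F(z)=\Phi(z)L$.

The differential of the Cholesky factor $X$ of a matrix $A$ is $dX=X\operatorname{low}(X^{-1}\,dA\,X^{-\top})$, where $\operatorname{low}$ keeps the strictly lower triangle and half the diagonal. So $\|\hat C_Q(z)-C_Q(z)\|_F\leq(2M)^{3/2}\delta$. Each factor $\hat C_{Q'}(z)^{-1}\hat C_Q(z)$ is therefore within $C\delta$ of its exact value in Frobenius norm. Both the estimated and the exact factors are orthogonal, since each compares two square roots of one matrix. Errors consequently add along the tree, and
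\begin{equation}
\label{eq:frame}
\sup_z\|\hat F(z)-F(z)\|_F\leq CN\delta .
\end{equation}
Also, $\hat F\hat F^\top=\hat\Sigma$ and $FF^\top=\Sigma$. So every matrix formed from a nonempty subset of the rows of $\hat F$, or of $F$, has singular values in $[(2M)^{-1/2},(2M)^{1/2}]$.

\medskip\noindent\textbf{Noise.}
Let $\ell_1,\ldots,\ell_p$ be the rows of $L$, whose Gram matrix is $\Omega$. Since $F=\Phi L$ and $\an_Q(k)$ is ancestral, the rows $F_j(z_Q)$ with $j\in\an_Q(k)$ span the same space as the $\ell_j$ with $j\in\an_Q(k)$. This space contains $F_k(z_Q)-\ell_k$. The exact projector $\Pi_{Qk}$ therefore satisfies
\begin{equation}
\label{eq:normal}
\Pi_{Qk}\big(F_k(z_Q)-\ell_k\big)=0 .
\end{equation}
For any $v=\sum_ja_j\ell_j$, condition (A1) gives
\begin{equation*}
\|\Pi_{Qk}v\|_2^2\geq M^{-1}\sum_{j\notin\an_Q(k)}a_j^2 .
\end{equation*}
Every node lies outside $\an_Q(k)$ for some $Q$, by (A4). Summing over the cubes and using $\|v\|_2^2\leq M\|a\|_2^2$ yields $\sum_Q\Pi_{Qk}\succeq M^{-2}I$.

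The projector onto the row space of a matrix $B$ is $B^\top(BB^\top)^{-1}B$. So \eqref{eq:frame} and the singular value bounds give $\|\hat\Pi_{Qk}-\Pi_{Qk}\|_2\leq CN\delta$. For small $c$, it follows that $\sum_Q\hat\Pi_{Qk}\succeq\frac12M^{-2}I$. The normal equations of step 3 are
\begin{equation*}
\Big(\sum_Q\hat\Pi_{Qk}\Big)(\hat\ell_k-\ell_k)=\sum_Q\hat\Pi_{Qk}\big(\hat F_k(z_Q)-\ell_k\big).
\end{equation*}
By \eqref{eq:frame} and \eqref{eq:normal}, each term on the right has norm at most $CN\delta$. Hence $\|\hat\ell_k-\ell_k\|_2\leq CN^2\delta$ and $\|\hat L-L\|_F\leq C\sqrt p\,N^2\delta$. The last bound is at most one for small $c$.

\medskip\noindent\textbf{Output.}
We have $\Omega=LL^\top$ and $I-W(z)^\top=LF(z)^{-1}$. The bounds on $\hat L$ and $\hat F$ give the stated inequality before any entries are set to zero. That last operation affects only entries that vanish in $W(z)$, so it cannot increase the error. It leaves a matrix for which $\pi_Q$ is a topological ordering.
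\end{proof}

\end{document}
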